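# Exact Recovery in the Geometric Hidden Community Model with Location-Dependent Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaudio and Jin found the exact recovery threshold of the distance-dependent Geometric Hidden Community Model (GHCM), in which community labels are independent of vertex locations. We study how far their theorem extends without this independence. An adversary who sees the locations chooses the labels of a random $\varepsilon$-fraction of the vertices. We keep their bounded log-likelihood and distinctness assumptions, and prove the following in every dimension $d\ge2$. For each $\varepsilon<1$ there is an explicit sharp threshold, attained in polynomial time. The lower bound comes from arranging labels in concentric shells. For $\varepsilon=1$, suppose that any two pairwise distributions agree at almost all distances or at almost none. Then the same formula is sharp, unless two inequivalent constant labelings are indistinguishable. If the distributions may agree at only some distances, no computable criterion exists at $\varepsilon=1$: it is undecidable whether a given model, with Bernoulli observations and an arbitrary finite number of communities, admits exact recovery at any intensity.

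## 1 Introduction

Community detection asks for the hidden labels of the vertices of a network, given noisy observations on pairs of vertices. In the Stochastic Block Model, Abbe and Sandon [2] showed that recovering every label is governed by a Chernoff–Hellinger (CH) divergence. This divergence is the error exponent of the *genie-aided* estimator, which labels one vertex after being told all other labels.

Sankararaman and Baccelli [17] introduced a spatial version, with vertices placed by a Poisson process. For observations restricted to nearby pairs, its exact recovery threshold was established in [1, 11]. Gaudio, Guan, Niu, and Wei [8] allowed many communities and general observations, and named the resulting model the GHCM; see also [7]. Distance-dependent edge probabilities were treated in [3, 9]. Gaudio and Jin [10] then found the threshold for general distance-dependent observations. One of their assumptions is that two pairwise distributions agree at almost all distances or at almost none, and they single out its removal as an open direction. Hoeneveld, Otto, and Sala [13] replaced this assumption and the distinctness assumption by connectivity and initialization conditions.

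These spatial results all take the labels to be independent of the locations, although communities in spatial networks often occupy different regions. The closest work we know that allows arbitrary labels is by Chen, Kamath, Suh, and Tse [6], on lines, rings, and grids. They consider two communities with symmetric noise, so that all labelings are equally hard.

In this paper, we let an adversary label a random $\varepsilon$-fraction of the vertices after seeing the locations. The case $\varepsilon=0$ is the model of [10], and $\varepsilon=1$ asks for a guarantee for every labeling. Assume bounded log-likelihood ratios and distinctness, and let $d\ge2$. We find two limits on strengthening the theorem of [10].

The first limit is quantitative. For $\varepsilon<1$, the critical intensity is $1/J_\varepsilon$, where $J_\varepsilon$ is a CH-divergence in which the adversary picks the least informative community *separately at each distance*. Unless an explicit degeneracy holds, this exceeds the critical intensity of [10] for every $\varepsilon>0$. Distance dependence matters here. Without it, $J_1$ equals the divergence of the worst i.i.d. prior. With it, $J_1$ can be smaller than the divergence of every i.i.d. prior by an arbitrarily large factor.

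The second limit concerns $\varepsilon=1$. Under the all-or-none assumption of [10], the critical intensity is $1/J_1$ or $\infty$, and a finite check tells which. Without that assumption, both values still occur and *no algorithm can tell which*. Distributions that coincide at selected distances can encode Wang tilings, even though the model is isotropic and the vertices form no lattice. The use of tilings to obstruct invertibility is in the spirit of Kari's theorem on reversibility of cellular automata [15].

### 1.1 Notation and Organization

We write $\ell=\log n$. The closed ball of radius $\rho$ about $x$ is $B(x,\rho)$, and $\nu_d$ is the volume of the unit ball. For distributions $P,Q$ with densities $p,q$, let
$$\phi_t(P,Q)=\int p^{1-t}q^t\quad(0\le t\le1),\qquad h(P,Q)=1-\phi_{1/2}(P,Q).$$

Section 2 gives the model and results. Section 3 describes the algorithm, Section 4 outlines the negative results, and Section 5 lists open cases. Appendix A collects tools and proves Proposition 1. Appendices B, C, and D prove achievability, impossibility, and undecidability.

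## 2 Model and Main Results

We measure length in units of $(\log n)^{1/d}$, so that the visibility radius is a constant.

**Definition 1.** Fix $d\ge1$, constants $\lambda,r>0$ and $\varepsilon\in[0,1]$, a set $Z$ of $k\ge2$ labels, and a prior $\pi$ on $Z$ with positive entries. For $a,b\in Z$ and $y\in[0,r]$, let $P_{ab}(y)=P_{ba}(y)$ be a distribution with jointly measurable mass or density function $p_{ab}(x;y)$.

1. The vertex set $V$ is a Poisson process of intensity $\lambda\ell$ on the torus $\mathbb R^d/L\mathbb Z^d$, where $L=(n/\ell)^{1/d}$. We write $V(A)=V\cap A$.
2. Each vertex is independently declared *free* with probability $\varepsilon$. The other vertices receive independent labels from $\pi$.
3. An *adversary*, possibly randomized, sees all of the above and labels the free vertices. The resulting labeling is $\sigma^*$.
4. Distinct vertices $u,v$ are *visible* to each other, written $u\leftrightarrow v$, if $\|u-v\|\le r$. Each visible pair independently produces $X_{uv}\sim P_{\sigma^*(u)\sigma^*(v)}(\|u-v\|)$.

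An estimator sees the locations and the $X_{uv}$, and knows the parameters. We write $P_{ab}\equiv P_{a'b'}$ if $P_{ab}(y)=P_{a'b'}(y)$ for almost every $y$.

**Definition 2 (Robust Exact Recovery).** Let $\Omega$ be the group of permutations $\omega$ of $Z$ with $P_{ab}\equiv P_{\omega(a)\omega(b)}$ for all $a,b$. An estimator $\tilde\sigma$ achieves *robust exact recovery* if
$$\inf_{\text{adversaries}}\mathbb P(\tilde\sigma=\omega\circ\sigma^*\text{ for some }\omega\in\Omega)\to1.$$

In [10], $\omega$ must also preserve $\pi$. At $\varepsilon=0$ the two goals are equivalent, since the output can be relabeled to match its label frequencies to $\pi$.

The first three assumptions below are those of [10], with the same numbering.

**Assumption 1 (All or none).** For all $a,b,a',b'$, the set $\{y:P_{ab}(y)=P_{a'b'}(y)\}$ has zero or full measure in $[0,r]$.

**Assumption 2 (Bounded log-likelihood ratios).** The distributions have a common support, on which $|\log(p_{ab}(x;y)/p_{a'b'}(x;y))|\le\eta$ for a constant $\eta$, all labels, and almost every $y$.

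**Assumption 3 (Distinctness).** For all $a$ and all $b\ne b'$, we have $P_{ab}(y)\neq P_{ab'}(y)$ for almost every $y$.

**Assumption 4 (Diagonal condition).** If $P_{aa}\equiv P_{bb}$, then $\omega(a)=b$ for some $\omega\in\Omega$.

Assumption 4 always holds when $k=2$. It also follows from the strong distinctness assumption of [10].

For $i\ne j$, put $\phi^{ija}_t(y)=\phi_t(P_{ia}(y),P_{ja}(y))$ and
$$F^\varepsilon_{ij}(t)=\int_{B(0,r)}\Big(1-(1-\varepsilon)\sum_a\pi_a\phi_t^{ija}(\|x\|)-\varepsilon\max_a\phi_t^{ija}(\|x\|)\Big)dx,$$
$$J_\varepsilon=\min_{i\neq j}\max_{t\in[0,1]}F_{ij}^\varepsilon(t).$$
In the notation of [10], $J_0=\nu_dr^d\min_{i\ne j}D_+(\theta_i\Vert\theta_j;\pi,g)$, so their threshold is $\lambda J_0=1$. The quantity $J_1$ does not depend on $\pi$, and it is positive under Assumption 3.

**Theorem 1 (Impossibility).** *Robust exact recovery is impossible in each of the following cases.*

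1. *Assumption 2 holds and $\lambda J_\varepsilon<1$.*
2. *$\varepsilon=1$ and Assumption 4 fails.*
3. *$\varepsilon=1$, $d=1$, $\lambda r<1$, and $|\Omega|\ge2$.*

*In case 1, there is an adversary against which every estimator succeeds with probability $o(1)$. It draws the free labels independently, from distributions that depend only on location.*

**Theorem 2 (Achievability).** *Suppose that Assumptions 2 and 3 hold and $\lambda J_\varepsilon>1$. A polynomial-time algorithm achieves robust exact recovery in each of the following cases.*

1. *$\varepsilon<1$, and either $d\ge2$ or $\lambda r>1$.*
2. *Assumptions 1 and 4 hold, and either $d\ge2$, $\lambda r>1$, or $|\Omega|=1$.*

Here evaluating a density, or testing two of the distributions for equality at a given distance, counts as one operation. Apart from boundary cases, the two theorems settle $\varepsilon<1$ for $d\ge2$ under Assumptions 2 and 3. They also settle $\varepsilon=1$ in all dimensions under Assumptions 1–3.

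We next compare the new threshold with the old one. We write $J_0(\pi)$ to show the dependence on the prior.

**Proposition 1.** *Suppose that Assumptions 2 and 3 hold.*

1. *We have $(1-\varepsilon)J_0\le J_\varepsilon\le J_0$.*
2. *Each $F^0_{ij}$ has a unique maximizer $t_{ij}$. We have $J_\varepsilon=J_0$ for some $\varepsilon>0$ if and only if, for every pair $(i,j)$ attaining the minimum in $J_0$ and almost every $y$, the value $\phi^{ija}_{t_{ij}}(y)$ does not depend on $a$.*
3. *If the distributions do not depend on $y\in[0,r]$, then $J_1=\inf_\pi J_0(\pi)$.*
4. *For all $d$, $r$, and $C>0$, some two-community Bernoulli model satisfies Assumptions 1–4 and has $J_1\le C^{-1}\inf_\pi J_0(\pi)$. In this model $J_\varepsilon\le(1-\varepsilon+C^{-1})J_0$.*

Thus, for $d\ge2$ and $\varepsilon<1$, the adversary can multiply the critical intensity by nearly $1/(1-\varepsilon)$ in some models, and never by more.

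Our last theorem shows that Assumption 1 cannot be traded for a computable criterion at $\varepsilon=1$. A *tile set* is a finite nonempty set $T$ with relations $H_1,H_2\subseteq T^2$. A *tiling* of $S\subseteq\mathbb Z^2$ is a map $\theta:S\to T$ with $(\theta(x),\theta(x+e_i))\in H_i$ whenever $x,x+e_i\in S$. A tiling of $\mathbb Z^2$ is *periodic* if it is invariant under $p\mathbb Z^2$ for some $p\geq1$. A *step model* is one with Bernoulli observations whose success probabilities are step functions of $y$, with rational values and breakpoints.

**Theorem 3 (Undecidability).** *Fix $d\ge2$ and $\varepsilon=1$. From a tile set $T$ one can compute a step model with $r=4$ and $|\Omega|=1$ that satisfies Assumptions 2, 3, and 4 and has the following properties.*

1. *If $T$ does not tile $\mathbb Z^2$, then robust exact recovery is achievable in polynomial time when $\lambda J_1>1$, and is impossible when $\lambda J_1<1$.*
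2. *If $T$ has a periodic tiling, then robust exact recovery is impossible for every $\lambda$. This remains true if only the partition into communities is required.*

*Consequently, no algorithm decides whether a step model satisfying Assumptions 2–4 admits robust exact recovery for some $\lambda$.*

## 3 Exact Recovery Algorithm

### 3.1 The Algorithm

We follow the seed, propagate, and refine scheme of [8, 10, 11]. As in [6], we first compute separate estimates on overlapping regions. For a region $A$, let
$$\tau_A\in\arg\max_{\tau:V(A)\to Z}\ \prod_{\{u,v\}\subseteq V(A),\ u\leftrightarrow v}p_{\tau(u)\tau(v)}(X_{uv};\|u-v\|).$$
A region of bounded volume has $O(\log n)$ vertices, so exhaustive search takes polynomial time.

Partition the torus into cubic *blocks* of side $\chi$, adjusted by a factor $1+o(1)$ to divide $L$. A block is *occupied* if it contains at least $\delta\ell$ vertices. Two blocks are *mutually visible* if every point of one is within distance $r$ of every point of the other. The *block visibility graph* joins the occupied blocks that are mutually visible. Let $W$ be a cube centered at the origin that contains the block $B_0$ of the origin. The side of $W$ and the constants $\chi,\delta$ are chosen in Appendix B.

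1. **Seed.** Set $\hat\sigma=\tau_W$ on $V(B_0)$.
2. **Propagate.** Traverse a spanning tree of the block visibility graph rooted at $B_0$, and fail if there is none. Let $B'$ have parent $B$, and put $\tau=\tau_{B\cup B'}$. For $v\in V(B')$, a vertex $u\in V(B)$ *votes* for the label $b$ if
$$P_{\hat\sigma(u)b}(\|u-v\|)=P_{\tau(u)\tau(v)}(\|u-v\|).$$
Let $\hat\sigma(v)$ be a label with the most votes. Label the vertices of unoccupied blocks arbitrarily.
3. **Refine.** Output $\tilde\sigma(v)\in\arg\max_j\mathcal L_j(v,\hat\sigma)$, where
$$\mathcal L_j(v,\sigma)=\sum_{u\leftrightarrow v}\log p_{j\sigma(u)}(X_{uv};\|u-v\|).$$

In case 2 of Theorem 2 with $|\Omega|=1$, we replace the seed and the tree traversal by setting $\hat\sigma=\tau_B$ on every occupied block $B$.

### 3.2 Proof Sketch

The analysis separates estimating the distributions of pairs from estimating the labels of vertices.

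**Definition 3 (Conflict).** A visible pair $\{u,v\}$ is a *conflict* of a labeling $\tau$ if $P_{\tau(u)\tau(v)}(\|u-v\|)\ne P_{\sigma^*(u)\sigma^*(v)}(\|u-v\|)$.

Whatever the true labels are, a union bound shows that each $\tau_A$ has few conflicts. By distinctness, the distribution of a pair and the label of one endpoint determine the label of the other. Voting therefore carries a nearly correct labeling from block to block. The condition $\lambda J_\varepsilon>1$ makes Refine correct the remaining errors. Only the seed needs a further property.

**Definition 4 (Anchor).** A cube $W$ centered at the origin, with side independent of $n$, is an *anchor* if for every $\beta>0$ there is $\alpha>0$ such that the following holds with high probability. Every $\tau:V(W)\to Z$ with at most $\alpha\ell^2$ conflicts differs from $\omega\circ\sigma^*$ at fewer than $\beta\ell$ vertices, for some $\omega\in\Omega$.

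We show that an anchor exists when $\varepsilon<1$, and also under Assumptions 1 and 4.

## 4 Proof Sketch of Impossibility and Undecidability

For case 1 of Theorem 1, a minimax theorem gives a least favorable label distribution $w(y)$ at each distance $y$. The adversary plants this radial pattern around $\Theta(n/\log n)$ separated centers. A vertex near a center is then misclassified with probability at least $n^{-1+c}$ for some $c>0$, even with the genie's help. The centers behave independently, so some such vertex is misclassified.

For Theorem 3, a label consists of a tile and a position on an auxiliary torus. There are two families of labels, with auxiliary tori of different sizes. A pair of labels is *legal* at distance $y$ if their positions are about $y$ apart and their tiles match. The families produce identical observations on legal pairs, while the distribution of an illegal pair identifies its two labels. A periodic tiling gives a labeling from each family in which all pairs are legal, and these cannot be told apart. Conversely, from two indistinguishable labelings of a large cube we extract a tiling of a large square. So if no tiling exists, a large cube is an anchor.

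## 5 Discussion

Several cases remain open. We do not treat the boundary $\lambda J_\varepsilon=1$, and our results are partial when $d=1$ and $\lambda r\le1$. Theorem 2 keeps the distinctness assumption.

Theorem 3 is specific to $\varepsilon=1$, since Theorems 1 and 2 give an explicit threshold for the same models when $\varepsilon<1$. The number of communities in the construction grows with the tile set. We do not know whether the problem is undecidable for a fixed number of communities, or in dimension one.

## A Preliminaries

"With high probability" always means with probability $1-o(1)$ uniformly over adversaries. Almost surely, no distance between two vertices lies in a given null set. We may therefore apply statements about almost every $y$ at all distances that occur.

For $X\sim\mathrm{Pois}(\mu)$ we use the bounds $\mathbb P(X\ge x)\le(e\mu/x)^x$ and $\mathbb P(X\le\mu/2)\le e^{-\mu/8}$. We also use the Mecke formula, and the identity $\mathbb E\prod_uf(u)=\exp(-\int(1-f)\,d\mu)$ for a Poisson process with finite intensity measure $\mu$; see [16]. Four further results are quoted.

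**Fact 1** ([18]). Let $\mathcal W$ be a convex subset of a normed space. If $F:[0,1]\times\mathcal W\to\mathbb R$ is continuous and concave in $t$, and continuous and affine in $w$, then $\inf_w\max_tF=\max_t\inf_wF$.

**Fact 2** ([11, Proposition 4.5 and Lemma 4.8], [9, Proposition 1]). Suppose that $d\ge2$ and $\lambda\nu_dr^d>1$, or that $d=1$ and $\lambda r>1$. For all sufficiently small $\chi$, and then all sufficiently small $\delta$, the block visibility graph is connected with high probability.

**Fact 3** ([10, Theorem 1]). Let $\varepsilon=0$ and let $\pi$ be uniform. If $d=1$, $\lambda r<1$, and $|\Omega|\ge2$, then exact recovery is impossible.

**Fact 4** ([12], building on [4]; see also [5, Section 3.1]). No algorithm halts on every tile set, accepts all those with a periodic tiling, and rejects all those with no tiling of $\mathbb Z^2$.

*Proof of Proposition 1.* We have $F_{ij}^\varepsilon=(1-\varepsilon)F^0_{ij}+\varepsilon F^1_{ij}$ and $0\le F_{ij}^1\le F_{ij}^0$, which gives part 1.

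If $P\neq Q$ have the same support, then $\phi_t(P,Q)$ is strictly convex in $t$. So $F^0_{ij}$ is strictly concave and $t_{ij}$ is unique. For $\varepsilon>0$, it follows that $\max F_{ij}^\varepsilon=\max F^0_{ij}$ exactly when $F^1_{ij}(t_{ij})=F^0_{ij}(t_{ij})$. Since $\pi$ is positive, this is the stated condition. Pairs that do not attain $J_0$ have $\max F_{ij}^\varepsilon>J_0$ for small $\varepsilon$. This proves part 2.

For part 3, apply Fact 1 to $(t,\pi)\mapsto\sum_a\pi_a(1-\phi_t^{ija})$ for each pair $(i,j)$.

For part 4, let $0<s<0.2$ and give $(P_{11},P_{12},P_{22})$ the success probabilities
$$(0.8,\ 0.6,\ 0.6+s)\ \text{ for }y\le2^{-1/d}r,\qquad(0.2+s,\ 0.2,\ 0.4)\ \text{ for }2^{-1/d}r<y\le r.$$
Assumptions 1–4 hold, and each range of distances covers half the volume of $B(0,r)$. For $a=1$ in the inner range and $a=2$ in the outer range,
$$1-\phi^{12a}_{1/2}=1-\sqrt{0.48}-\sqrt{0.08}>0.024.$$
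Hence $J_0(\pi)\ge0.012\,\nu_dr^d$ for every $\pi$. For the other label in each range, $1-\phi_t^{12a}$ is at most the total variation distance $s$. Hence $J_1\le s\nu_dr^d$, and we take $s$ small. Finally, $F^\varepsilon_{21}(t)=F^\varepsilon_{12}(1-t)$, so $J_\varepsilon=\max F^\varepsilon_{12}\le(1-\varepsilon)J_0+\varepsilon J_1$. ∎

## B Proof of Exact Recovery

Assumptions 2 and 3 hold throughout this appendix.

### B.1 Local Maximum Likelihood

**Lemma 1.** *Fix $\alpha>0$ and a deterministic family of $O(n)$ regions of uniformly bounded volume. There is a constant $\Delta$ such that, with high probability, every region $A$ in the family has $|V(A)|\le\Delta\ell$, and $\tau_A$ has at most $\alpha\ell^2$ conflicts.*

*Proof.* The first claim follows from the Poisson upper tail bound for large $\Delta$. Condition on locations that satisfy it, and on $\sigma^*$. For $\tau:V(A)\to Z$, let
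$$H(\tau)=\sum_{\{u,v\}\subseteq V(A),\ u\leftrightarrow v}h\big(P_{\sigma^*(u)\sigma^*(v)}(\|u-v\|),\,P_{\tau(u)\tau(v)}(\|u-v\|)\big).$$
Apply Markov's inequality to the square root of the likelihood ratio. The likelihood of $\tau$ is at least that of $\sigma^*$ with probability at most $\prod(1-h)\le e^{-H(\tau)}$. There are $O(n^{1+\Delta\log k})$ pairs $(A,\tau)$. So with high probability $H(\tau_A)\le C\ell$ for all $A$, where $C=2+\Delta\log k$.

Call a distance $y$ *$\gamma$-weak* if $0<h(P_{ab}(y),P_{a'b'}(y))<\gamma$ for some labels. As $\gamma\downarrow0$, the set of $\gamma$-weak distances decreases to the empty set. Thus the volume $v_\gamma$ of $\{x\in B(0,r):\|x\|\text{ is }\gamma\text{-weak}\}$ tends to $0$. By the Mecke formula, the expected number of vertices with at least $\alpha\ell/(2\Delta)$ other vertices at weak distances is at most
$$\lambda n\,(2e\lambda\Delta v_\gamma/\alpha)^{\alpha\ell/(2\Delta)}.$$
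This is $o(1)$ for a small enough constant $\gamma$. So with high probability each $\tau_A$ has at most $\alpha\ell^2/2$ conflicts at weak distances, and at most $C\ell/\gamma$ other conflicts. ∎

### B.2 Seed

**Lemma 2.** *If $\varepsilon<1$, then the cube $W$ of side $4r$ is an anchor.*

*Proof.* Define the *pattern* of a distance $y$ to be the set of quadruples $(a,b,a',b')$ with $P_{ab}(y)=P_{a'b'}(y)$. Partition $B(0,r)$ according to the pattern of $\|x\|$, and let $E_1,\dots,E_q$ be the parts of positive volume. By continuity of translation in $L^1$, there is $\rho\in(0,r)$ such that
$$\sum_p\mathrm{vol}\big(E_p\setminus(E_p+z)\big)\le2^{-d-1}\nu_dr^d\qquad\text{whenever }\|z\|\le2\rho.$$
Call $w\in W$ a *reference point* for $u,v\in W$ if $w-u$ and $w-v$ lie in the same $E_p$. We have $\mathrm{vol}(B(u,r)\cap W)\ge2^{-d}\nu_dr^d$. So if $\|u-v\|\le2\rho$, the reference points have volume at least $2^{-d-1}\nu_dr^d$.

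Divide $W$ into equal cubic cells of diameter at most $\rho$. For some constant $c>0$, the following hold with high probability.

- (i) Each cell contains at least $c\ell$ non-free vertices of each label.
- (ii) Any two vertices of $W$ within distance $2\rho$ have at least $c\ell$ other vertices as reference points.
- (iii) For each $u\in V(B(0,r))$ and each $p$, the set $u+E_p\subseteq W$ contains at least $c\ell$ other non-free vertices of each label.

Indeed, under the Mecke formula each count is Poisson with mean at least $2c\ell$, and the expected number of counts is $O(\ell^2)$. None of these events involves the adversary.

Let $\tau$ have at most $\alpha\ell^2$ conflicts. Call a vertex *good* if it lies in fewer than $c\ell/3$ of them. At most $6\alpha\ell/c$ vertices are not good. Choose $\alpha$ so that this is less than $\min(\beta,c/3)\ell$.

Let $u,v$ be good vertices within distance $2\rho$ that have the same true label $a$. By (ii), some reference vertex $w$ conflicts with neither. Put $y=\|u-w\|$. Since $\|v-w\|$ has the same pattern as $y$,
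$$P_{\tau(u)\tau(w)}(y)=P_{a\sigma^*(w)}(y)=P_{\tau(v)\tau(w)}(y).$$
Assumption 3 gives $\tau(u)=\tau(v)$. By (i), each cell contains good vertices of every label. Passing between adjacent cells, we obtain a single map $\omega:Z\to Z$ with $\tau=\omega\circ\sigma^*$ on all good vertices.

Fix $a,b,p$, and take a good vertex $u\in B(0,r)$ with true label $a$. By (iii), some good vertex of $u+E_p$ has true label $b$ and does not conflict with $u$. So $(a,b,\omega(a),\omega(b))$ belongs to the pattern of $E_p$. As $p$ was arbitrary, $P_{ab}\equiv P_{\omega(a)\omega(b)}$. If $\omega(a)=\omega(a')$, then $P_{ab}\equiv P_{a'b}$, so $a=a'$. Hence $\omega\in\Omega$. ∎

**Lemma 3.** *Suppose that Assumptions 1 and 4 also hold. Let $\beta,\delta>0$ and $0<\alpha<\min\{\delta^2/(4k^4),\beta\delta/k^2\}$. For large $n$, the following holds almost surely. If $U$ is a set of at least $\delta\ell$ pairwise visible vertices and $\tau:U\to Z$ has at most $\alpha\ell^2$ conflicts, then $\tau$ differs from $\omega\circ\sigma^*$ at fewer than $\beta\ell$ vertices, for some $\omega\in\Omega$. In particular, the cube of diameter $r$ is an anchor.*

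*Proof.* The pair $(\sigma^*(u),\tau(u))$ takes some value $(a,b)$ on a set $U_0$ of at least $\delta\ell/k^2$ vertices. Since $\binom{|U_0|}2>\alpha\ell^2$, some pair in $U_0$ is not a conflict. Assumption 1 gives $P_{aa}\equiv P_{bb}$, and Assumption 4 gives $\omega\in\Omega$ with $\omega(a)=b$.

Suppose that $\tau(v)\ne\omega(\sigma^*(v))$. At every distance that occurs,
$$P_{a\sigma^*(v)}(y)=P_{b\,\omega(\sigma^*(v))}(y)\ne P_{b\tau(v)}(y),$$
so $v$ conflicts with all of $U_0$. There are at most $\alpha\ell^2/|U_0|<\beta\ell$ such vertices. The last claim follows because a fixed cube contains at least $\delta\ell$ vertices with high probability when $\delta$ is small. ∎

### B.3 Propagate

**Lemma 4.** *Let $B'$ have parent $B$, and let $\omega\in\Omega$. Suppose that $\hat\sigma$ differs from $\omega\circ\sigma^*$ at fewer than $\delta\ell/4$ vertices of $B$. Suppose also that $\tau_{B\cup B'}$ has at most $\alpha\ell^2$ conflicts, where $\alpha<\delta^2/16$. Then $\hat\sigma$ differs from $\omega\circ\sigma^*$ at fewer than $\delta\ell/4$ vertices of $B'$.*

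*Proof.* Fix $v\in V(B')$. By Assumption 3, each $u\in V(B)$ votes for at most one label. If $\hat\sigma(u)=\omega(\sigma^*(u))$ and $\{u,v\}$ is not a conflict, then $u$ votes for $\omega(\sigma^*(v))$. Since $|V(B)|\ge\delta\ell$, this label wins a strict majority unless $v$ conflicts with at least $\delta\ell/4$ vertices of $B$. That happens for at most $4\alpha\ell/\delta<\delta\ell/4$ vertices $v$. ∎

### B.4 Refine

**Lemma 5.** *Suppose that $\xi=(\lambda J_\varepsilon-1)/2>0$. With high probability, for all $v\in V$ and $j\ne\sigma^*(v)$,*
$$\mathcal L_{\sigma^*(v)}(v,\sigma^*)-\mathcal L_j(v,\sigma^*)>\xi\ell.$$

*Proof.* For $i\ne j$, let $t$ maximize $F^\varepsilon_{ij}$. For $u\leftrightarrow v$, define
$$\psi_{ij}(u,v)=\begin{cases}\max_a\phi_t^{ija}(\|u-v\|)&\text{if $u$ is free,}\\ \phi_t^{ij\sigma^*(u)}(\|u-v\|)&\text{otherwise.}\end{cases}$$
Condition on steps 1–3 of Definition 1. If $\sigma^*(v)=i$, the Chernoff bound shows that the inequality fails at $(v,j)$ with probability at most $n^{\xi}\prod_{u\leftrightarrow v}\psi_{ij}(u,v)$. The sum of this bound over all $v$ and all $i\ne j$ does not depend on the adversary. By the Mecke formula, its expectation is
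$$\sum_{i\ne j}\lambda n^{1+\xi}\exp\big(-\lambda\ell\max_tF^\varepsilon_{ij}(t)\big)\le\lambda k^2n^{-\xi}.\qquad∎$$

**Proposition 2.** *Suppose that Assumptions 2 and 3 hold, that $\lambda J_\varepsilon>1$, and that $d\ge2$ or $\lambda r>1$. If there is an anchor $W$, then the algorithm achieves robust exact recovery in polynomial time.*

*Proof.* Since $J_\varepsilon\le\nu_dr^d$, Fact 2 applies. Choose $\chi$ small enough for Fact 2 and so that $B_0\subseteq W$. Let $K$ bound the number of blocks that meet a ball of radius $r$. Choose $\delta$ small enough for Fact 2, with $\delta<\lambda\chi^d/4$ and $2\eta K\delta\le\xi$. Choose $\alpha<\delta^2/16$ satisfying Definition 4 for $\beta=\delta/4$.

Apply Lemma 1 to $W$ and to all unions of two mutually visible blocks. The algorithm aborts if one of these regions has more than $\Delta\ell$ vertices. Each search then examines at most $n^{\Delta\log k}$ labelings.

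With high probability, $B_0$ is occupied, the block visibility graph is connected, and the seed differs from some $\omega\circ\sigma^*$ at fewer than $\delta\ell/4$ vertices. By Lemma 4 and induction, the same bound holds in every occupied block, with the same $\omega$. Unoccupied blocks have fewer than $\delta\ell$ vertices. So each vertex sees at most $K\delta\ell$ errors.

Replacing $\omega\circ\sigma^*$ by $\hat\sigma$ therefore changes each difference $\mathcal L_i(v,\cdot)-\mathcal L_j(v,\cdot)$ by at most $2\eta K\delta\ell\le\xi\ell$. Since $\mathcal L_{\omega(j)}(v,\omega\circ\sigma^*)=\mathcal L_j(v,\sigma^*)$, Lemma 5 gives $\tilde\sigma=\omega\circ\sigma^*$. ∎

*Proof of Theorem 2.* If $d\ge2$ or $\lambda r>1$, combine Proposition 2 with Lemma 2 in case 1, and with Lemma 3 in case 2. It remains to treat case 2 with $|\Omega|=1$. Take blocks of diameter at most $r$, and $\delta$ with $2\eta K\delta\le\xi$. By Lemmas 1 and 3, with high probability $\tau_B$ has fewer than $\delta\ell/4$ errors on every occupied block $B$. Refine then succeeds as above. ∎

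## C Proof of Impossibility

*Proof of Theorem 1, case 1.* Fix $i\ne j$ with $\lambda\max_tF^\varepsilon_{ij}(t)<1$, and write $\phi_t^a=\phi_t^{ija}$.

**The adversary.** For a measurable map $w$ from $[0,r]$ to distributions on $Z$, let
$$F(t,w)=\int_{B(0,r)}\sum_a\big((1-\varepsilon)\pi_a+\varepsilon w_a(\|x\|)\big)\big(1-\phi^a_t(\|x\|)\big)dx.$$
Then $\inf_wF(t,w)=F^\varepsilon_{ij}(t)$. By Fact 1, with the $L^1$ norm on $w$, there are $w$ and $c>0$ such that
$$\lambda\max_tF(t,w)\le1-2c.\tag{1}$$

Choose $N=\Theta(n/\ell)$ centers $x_1,\dots,x_N$ at mutual distances greater than $4r$. Let $C_n$ be the ball about $0$ of volume $1/(\lambda\ell)$. The adversary labels a free vertex at $x_m+x$ from $w(\|x\|)$ if $x\in B(0,r)\setminus C_n$. It labels all other free vertices from $\pi$. All these choices are independent, so the labeled vertices form a marked Poisson process.

**Reduction to one center.** Call $m$ *active* if $x_m+C_n$ contains exactly one vertex $v_m$ and $\sigma^*(v_m)\in\{i,j\}$. This has probability $(\pi_i+\pi_j)/e$. Tell the estimator which centers are active, and reveal all labels except those of their vertices $v_m$.

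The hidden vertices are not visible to each other, so their labels are independent under the posterior. Let $e_m$ be the smaller of the two posterior probabilities for $v_m$, with $e_m=0$ if $m$ is inactive. For large $n$, $e_m$ depends only on the data inside $B(x_m,2r)$, so the $e_m$ are i.i.d. No labeling has posterior probability above $\prod_m(1-e_m)$, and a given output is correct for at most $k!$ labelings. Thus every estimator succeeds with probability at most
$$k!\ \mathbb E\prod_m(1-e_m)\le k!\exp(-N\,\mathbb Ee_1).\tag{2}$$

**The error at one center.** Condition on center $1$ being active, with $v_1=x_1+z$. Let $Q_i$ and $Q_j$ be the laws of the locations, labels, and observations of the neighbors of $v_1$ under the two hypotheses. Their log-likelihood ratio is
$$S=\sum_{u\leftrightarrow v_1}\log\frac{p_{j\sigma^*(u)}(X_{uv_1};\|u-v_1\|)}{p_{i\sigma^*(u)}(X_{uv_1};\|u-v_1\|)}.$$
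The conditional expectation of $e_1$ is the Bayes error of this test, which is at least $\min(\pi_i,\pi_j)\,\mathbb E_{Q_i}\min(1,e^S)$.

Put $\mu(x)=(1-\varepsilon)\pi+\varepsilon w(\|x\|)$ on $B(0,r)$, and $\mu(x)=\pi$ elsewhere. Then
$$\Lambda(t):=\log\mathbb E_{Q_i}e^{tS}=-\lambda\ell\int_{B(0,r)}\mathbf 1\{x+z\notin C_n\}\sum_a\mu_a(x+z)\big(1-\phi_t^a(\|x\|)\big)dx.$$
The radius of $C_n$ tends to zero, and translation is continuous in $L^1$. Hence $\Lambda(t)=-\lambda\ell(F(t,w)+o(1))$, uniformly in $t\in[0,1]$ and $z\in C_n$.

By Assumption 2, $\Lambda$ is smooth, $\Lambda(0)=\Lambda(1)=0$, and $\Lambda''\le\lambda\nu_dr^d\eta^2\ell$ on $[0,1]$. Choose $t^*\in(0,1)$ with $\Lambda'(t^*)=0$. Let $\widetilde{\mathbb E}$ denote expectation under the tilted law $e^{t^*S-\Lambda(t^*)}Q_i$. Under this law, $S$ has mean $0$ and variance $O(\ell)$. By Jensen's inequality and (1),
$$\mathbb E_{Q_i}\min(1,e^S)\ge e^{\Lambda(t^*)}\,\widetilde{\mathbb E}e^{-|S|}\ge e^{\Lambda(t^*)-O(\sqrt\ell)}\ge n^{-1+2c-o(1)}.$$
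So $N\,\mathbb Ee_1\ge n^c$ for large $n$, and (2) tends to $0$. ∎

*Proof of Theorem 1, cases 2 and 3.* In case 2, take $a,b$ in different orbits of $\Omega$ with $P_{aa}\equiv P_{bb}$. The adversary tosses a fair coin and gives all vertices label $a$ or all vertices label $b$. The data are independent of the coin. When $V\neq\emptyset$, no output is correct for both labelings, so the success probability is at most $1/2+o(1)$.

In case 3, the adversary uses independent uniform labels, and Fact 3 applies. ∎

## D Proof of Undecidability

### D.1 The Construction

We need a local form of the classical fact that approximate isometries are close to isometries [14].

**Lemma 6.** *For each $d$ there is a rational $\zeta\in(0,1/10)$ with the following property. Let $0\in X\subseteq B(0,2)$, and suppose that every point of $B(0,3/2)$ is within $\zeta$ of $X$. Let $f:X\to\mathbb R^d$ satisfy $f(0)=0$ and change every distance by at most $\zeta$. Then every point of $B(0,3/2)$ is within $1/10$ of a point of $f(X)$.*

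*Proof.* Suppose that $(X_s,f_s)$ are counterexamples with $\zeta_s\to0$. Fix a finite $1/20$-net $Y\subseteq B(0,3/2)$ containing $0$. For $y\in Y$, choose $x_s(y)\in X_s$ tending to $y$, with $x_s(0)=0$. The points $f_s(x_s(y))$ are bounded, so along a subsequence they converge to limits $f(y)$ for all $y\in Y$.

The map $f$ fixes $0$ and preserves distances, so it extends to an orthogonal map. Thus $f(Y)$ is also a $1/20$-net of $B(0,3/2)$. This contradicts the choice of $(X_s,f_s)$ for large $s$. ∎

Put $\kappa=\zeta/20$, and fix an integer $m\ge4(\sqrt d+1)/\kappa$. These constants depend only on $d$, so they can be built into the reduction. Let $r=4$.

**Labels.** Let $M'=20(|T|+1)$. For $M\in\{20,M'\}$, let
$$\Gamma_M=(m^{-1}\mathbb Z)^d/(M\mathbb Z)^d,\qquad Z_M=\Gamma_M\times T,$$
where $\Gamma_M$ carries the toroidal metric. The label set is the disjoint union $Z=Z_{20}\sqcup Z_{M'}$. The *color* $\mathrm{col}(z)\in Z_{20}$ of a label $z$ is obtained by reducing its position modulo $20$. For a position $g$, write $[g]=(\lfloor g_1\rfloor,\lfloor g_2\rfloor)\in(\mathbb Z/M\mathbb Z)^2$.

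**Legal pairs.** Labels $(g,a)$ and $(g',a')$ are *legal at distance* $y\in[0,4]$ if they lie in the same $Z_M$ and satisfy two conditions.

- **(L1)** $\big|m^{-1}\lfloor m\|g-g'\|\rfloor-y\big|\le\kappa/2$.
- **(L2)** For $i=1,2$: if $[g']-[g]=e_i$ then $(a,a')\in H_i$, and if $[g]-[g']=e_i$ then $(a',a)\in H_i$.

The rounding in (L1) only serves to make the breakpoints rational. Condition (L1) implies
$$\big|\|g-g'\|-y\big|\le\kappa.\tag{3}$$
So the positions of a legal pair lift to points of $\mathbb R^d$ within distance $4.1$. Reducing these modulo $20$ changes neither their distance nor whether $[g']-[g]=\pm e_i$. Hence *the colors of a legal pair are legal at the same distance*.

**Observations.** Choose rationals in $[1/4,3/4]$, all distinct: one number $q_{\{x,x'\}}$ for each unordered pair of colors, and one number $q'_{\{z,z'\}}$ for each unordered pair of labels. Repeated elements are allowed in a pair. Set
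$$P_{zz'}(y)=\begin{cases}\mathrm{Bern}\big(q_{\{\mathrm{col}(z),\mathrm{col}(z')\}}\big)&\text{if $z,z'$ are legal at distance $y$,}\\ \mathrm{Bern}\big(q'_{\{z,z'\}}\big)&\text{otherwise.}\end{cases}$$
This is a step model, it is computable from $T$, and it satisfies Assumption 2.

Assumption 3 holds at *every* distance. Indeed, suppose that $P_{zz'}(y)=P_{zz''}(y)$. If both pairs are illegal, then $z'=z''$. Otherwise both are legal. Then $z'$ and $z''$ lie in the same $Z_M$, have the same color, and have positions within $8.2<20$ of each other, so again $z'=z''$.

For $y>\kappa$, the distributions $P_{zz}(y)=\mathrm{Bern}(q'_{\{z,z\}})$ are distinct for distinct $z$. So $|\Omega|=1$ and Assumption 4 holds.

### D.2 Tile Sets with a Periodic Tiling

*Proof of Theorem 3, part 2.* Let $\theta$ be a tiling invariant under $p\mathbb Z^2$. We may take $p$ to be a multiple of $M'$. Let $L'=p\lceil L/p\rceil$, so that $L'/L\to1$. For $x$ in the torus, put $x'=(L'/L)x\in\mathbb R^d/L'\mathbb Z^d$. For $M\in\{20,M'\}$, define
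$$\sigma_M(x)=\Big(m^{-1}\lfloor mx'\rfloor\bmod M,\ \ \theta(\lfloor x_1'\rfloor,\lfloor x_2'\rfloor)\Big)\in Z_M.$$
This is well defined because $M$ and $p$ divide $L'$.

Consider two points at distance $y\le4$. Their assigned positions are at a distance within $\sqrt d/m+o(1)$ of $y$, so (L1) holds for large $n$. After lifting to $\mathbb R^d$, the integer parts of their rescaled coordinates differ by at most $5$. A congruence in (L2) is therefore an equality of integer vectors, and (L2) holds because $\theta$ is a tiling.

Thus all visible pairs are legal under both labelings. Since $\mathrm{col}\circ\sigma_{M'}=\sigma_{20}$, the two labelings give the data the same law.

Now consider the $|T|+1$ cubes $\{x:x'\in20je_1+[0,1/m)^d\}$, for $0\le j\le|T|$. With high probability each contains a vertex. Under $\sigma_{M'}$ they receive distinct labels. Under $\sigma_{20}$ they all receive position $0$, so two of them receive the same label. The two partitions of $V$ therefore differ. If the adversary chooses between the two labelings by a fair coin, every estimator of the partition succeeds with probability at most $1/2+o(1)$. ∎

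### D.3 Tile Sets with No Tiling

Suppose that $T$ does not tile $\mathbb Z^2$. By compactness, it does not tile $\{0,\dots,N\}^2$ for some $N$. Let $W$ be the cube of side $8N+20$ centered at the origin, divided into equal cubic cells of diameter at most $\kappa$.

**Lemma 7.** *Let $X\subseteq W$ contain one point from each cell. Suppose that $\sigma,\tau:X\to Z$ give the same distribution to every visible pair. Then $\sigma=\tau$.*

*Proof.* Suppose that $\sigma(u)\ne\tau(u)$ for some $u$. By distinctness, the labelings also differ at every point visible to $u$. Since $X$ is connected under visibility, they differ everywhere. We will construct a tiling of $\{0,\dots,N\}^2$.

*Step 1: every visible pair is legal or swapped.* If a visible pair $\{u,v\}$ is illegal under $\sigma$, its distribution determines its two labels. So $\{\tau(u),\tau(v)\}=\{\sigma(u),\sigma(v)\}$, which forces $\tau(u)=\sigma(v)$ and $\tau(v)=\sigma(u)$. Call such a pair *swapped*. No three points $u,v,w$ are pairwise swapped, since that would give $\sigma(u)=\tau(v)=\sigma(w)=\tau(u)$.

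Every visible pair has the same multiset of colors under $\sigma$ and $\tau$. So the vectors
$$D_u=\mathbf 1_{\mathrm{col}(\sigma(u))}-\mathbf 1_{\mathrm{col}(\tau(u))}\in\mathbb R^{Z_{20}}$$
satisfy $D_u+D_v=0$ whenever $u\leftrightarrow v$. Every point lies in a triangle of visible pairs, so $D_u=0$.

Each point $u$ therefore has a single color, which we write as $(g(u),a(u))$. The two points of a swapped pair have the same color. Conversely, by (3), a visible pair with equal colors at distance greater than $\kappa$ is swapped.

*Step 2: swapped pairs are short.* Suppose that $u,v$ are swapped and $y=\|u-v\|\ge20\kappa$. Choose $w\in X$ within $\kappa$ of $(3u+v)/4$. Its distances to $u$ and $v$ both lie in $(\kappa,4]$.

If $w$ had the color of $u$ and $v$, the three points would be pairwise swapped. So it has a different color, and both $\{w,u\}$ and $\{w,v\}$ are legal. Since $g(u)=g(v)$, applying (3) to the colors gives $\|w-v\|-\|w-u\|\le2\kappa$. But this difference is at least $y/2-2\kappa\ge8\kappa$, a contradiction.

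Swapped pairs thus have equal colors and distance less than $20\kappa=\zeta$. It follows that the colors of *every* visible pair satisfy (L2) and
$$\big|\|g(u)-g(v)\|-\|u-v\|\big|\le\zeta.\tag{4}$$

*Step 3: nearby positions are attained.* Let $u\in X$ with $B(u,2)\subseteq W$. For $v\in X\cap B(u,2)$, let $f(v-u)\in\mathbb R^d$ be the shortest lift of $g(v)-g(u)$. These lifts have norm at most $2.1$, so Euclidean distances between them equal the toroidal distances between the corresponding positions. Any two points of $B(u,2)$ are visible. By (4) and Lemma 6, we obtain:

(E) If $z\in\mathbb R^d/20\mathbb Z^d$ and $\|z-g(u)\|\le3/2$, then some $v\in X\cap B(u,2)$ has $\|g(v)-z\|\le1/10$.

*Step 4: building the tiling.* Take $u_*\in X$ within $\kappa$ of the origin. Obtain $z_{00}$ from $g(u_*)$ by moving its first two coordinates to nearest points of $\mathbb Z+\frac12$. Put $z_{ij}=z_{00}+ie_1+je_2$.

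Using (E), choose points $u_{ij}\in X$ for $0\le i,j\le N$ with $\|g(u_{ij})-z_{ij}\|\le1/10$. First obtain $u_{00}$ from $u_*$, then $u_{0,j+1}$ from $u_{0j}$, and finally $u_{i+1,j}$ from $u_{ij}$. All these points lie within $4N+3$ of the origin, so (E) applies at each step.

If two of these points have adjacent indices and are visible, then (4) bounds their distance by $1+2/10+\zeta\le1.3$. By construction, this applies to all horizontally adjacent pairs and to the vertically adjacent pairs with $i=0$. If it applies to $u_{ij},u_{i,j+1}$, then
$$\|u_{i+1,j}-u_{i+1,j+1}\|\le3\cdot1.3<4,$$
so it applies to the next vertical pair too. By induction, all pairs with adjacent indices are visible.

Finally, $[g(u_{ij})]=[z_{00}]+(i,j)$ modulo $20$. By (L2), the map $(i,j)\mapsto a(u_{ij})$ tiles $\{0,\dots,N\}^2$. This contradicts the choice of $N$. ∎

*Proof of Theorem 3, part 1.* We show that $W$ is an anchor. Let $K$ be the number of cells. For some $c>0$, with high probability every cell contains at least $c\ell$ vertices. Given $\beta>0$, put $c'=\min(c,\beta/K)$ and take $0<\alpha<c'^2$.

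Suppose that $\tau:V(W)\to Z$ has at most $\alpha\ell^2$ conflicts and differs from $\sigma^*$ at $\beta\ell$ or more vertices. Some cell contains at least $\beta\ell/K$ of these errors. Choose one error in that cell uniformly, and independently choose a uniform vertex from each other cell. A given pair is chosen with probability at most $(c'\ell)^{-2}$, so the expected number of chosen conflicts is less than $1$. Some choice therefore has no conflict. It contains an error, which contradicts Lemma 7.

So $W$ is an anchor, and Proposition 2 gives achievability when $\lambda J_1>1$. Theorem 1 gives impossibility when $\lambda J_1<1$. ∎

*Conclusion of the proof of Theorem 3.* The constructed model has $J_1>0$ by Assumption 3. It therefore admits robust exact recovery for some $\lambda$ if $T$ has no tiling, and for no $\lambda$ if $T$ has a periodic tiling. An algorithm deciding this property would separate the two classes of tile sets, contrary to Fact 4. ∎
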